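\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{application}{Application}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\begin{center}
\textbf{THE CENTRAL LIMIT THEOREM FOR PROCESSES WITH A GAUSSIAN COPULA AND THE UNIFORM WEAK LAWS OF THEIR L-STATISTICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract}
\end{center}

\noindent We study square integrable processes of the form
\begin{equation}
Y(t)=f_t(Z(t)),\qquad t\in T, \tag{A}
\end{equation}
where $T$ is countable, $Z$ is a centered Gaussian process with unit variances, and the $f_t$ are arbitrary monotone functions. Suppose that $Z$ has bounded paths, or that the variances of $Y$ are bounded away from zero. We prove that $Y$ satisfies the central limit theorem in the uniform norm if and only if it is pregaussian and $\lambda^2\PP(\sup_t|Y(t)-\E Y(t)|>\lambda)\to0$. These are the two classical necessary conditions, and for general processes they are not sufficient. When the means are bounded, the same two conditions characterize the uniform weak convergence of each time-dependent L-statistic of $Y$ with a strictly positive Lipschitz score. We also give criteria for nonnegative scores, for poverty indices and for the residual process of Lo.

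\section{Introduction}\label{sec1}

Let $Y_1,Y_2,\dots$ be independent copies of a real process $\{Y(t),t\in T\}$, for instance the incomes of households or the losses of insurance contracts. Denote by $G_t$ the distribution function of $Y(t)$, by $G_{t,n}$ its empirical version, and by $Y_{1,n}(t)\le\dots\le Y_{n,n}(t)$ the order statistics. Many poverty indices, inequality coefficients and risk measures are followed through time by means of
\begin{equation}\label{Jn}
J_n(t)=\frac1n\sum_{j=1}^n c(j/n)\,\ell_t(Y_{j,n}(t)),
\end{equation}
where $c$ is a score and $\ell_t$ is a monotone function, such as a poverty gap. Lo \cite{lo} decomposes the fluctuation of such statistics into a functional empirical process and a residual process
\begin{equation}\label{beta}
\beta_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{G_{t,n}(Y_j(t))-G_t(Y_j(t))\}\,q_t(Y_j(t)).
\end{equation}
He computes the limiting covariances and seeks tightness in a bound of order $|t-s|^{1+r}$ on the variance of the increments. That bound fails already for Ornstein--Uhlenbeck dependence. The question behind it is whether the covariance function decides the uniform weak law.

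The difficulty is present even for the sample mean. Write $\|\cdot\|$ for the norm of $\ell^\infty(T)$ and put
\[
S_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{Y_j(t)-\E Y(t)\}.
\]
We say that a sequence of processes \emph{converges} if it converges weakly in $\ell^\infty(T)$ to a tight limit. The following conditions are necessary for $S_n$ to converge (\cite[Chapter 10]{lt}, \cite[Section 2.3]{vw}).
\begin{itemize}
\item[(P)] $Y$ is pregaussian: its covariance is that of a tight centered Gaussian element of $\ell^\infty(T)$.
\item[(E)] $\lambda^2\,\PP(\|Y-\E Y\|>\lambda)\to0$ as $\lambda\to\infty$.
\end{itemize}
Their analogues are sufficient in $L^p$ for $2\le p<\infty$ \cite{pz}, and they are sufficient for Vapnik--\v{C}ervonenkis graph classes \cite{al}. In general they are not sufficient. One then adds a random condition on the whole sample \cite{gz}, or a bound on local suprema of the paths \cite{os,agoz}, or one changes the estimator \cite{mz}. The theorems for time-dependent data in \cite{kkz,ya} rest on local suprema and give sufficient conditions. For Gaussian data, Bartl and Mendelson \cite{bm1,bm2} estimate the uniform Kolmogorov and Wasserstein errors of the empirical marginals up to logarithms.

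We show that nothing has to be added to (P) and (E) when $Y$ has a Gaussian copula, that is, when it has the form (A), provided that
\begin{itemize}
\item[(H)] $Z$ is almost surely bounded, or $\inf_t\operatorname{Var}Y(t)>0$.
\end{itemize}
The marginal laws may be discrete, singular or unbounded, and they may change arbitrarily with $t$. Hypothesis (H) holds whenever they are all equal and nondegenerate. Throughout, $T$ is countable. For processes with right-continuous paths on a compact interval, one takes a countable dense set containing the right endpoint.

The proof compares $Z$ with a branching process and follows one observation along the branch where the sample mean is largest. Several ingredients are borrowed. The comparison is of Slepian--Kahane type \cite{ka}. The entropy bound for one conditioned observation is Csisz\'ar's \cite{cs}, and information was combined with chaining in \cite{aav}. Stopping a chain separately for each observation is the device of \cite{os}. Exceptional projections of Gaussian samples are described by drifted Brownian motions, in another regime, in \cite{moz}. The main new step is the estimate of what remains after stopping. It uses a one-dimensional maximal function of $f_t$ in place of local suprema of $Y$.

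Section \ref{sec2} gives the central limit theorem. Section \ref{sec3} treats (\ref{Jn}) and (\ref{beta}). Section \ref{sec4} proves the inequality on which both depend, and Section \ref{sec5} contains three auxiliary lemmas. A conclusion follows.

\section{Law of the general process}\label{sec2}

Replacing $Z(t)$ by $-Z(t)$ where needed, we take all $f_t$ nondecreasing. Let $\mu$ be the standard normal law, $\Phi$ its distribution function, $\bPhi=1-\Phi$, and $|\cdot|_2$ the norm of $L^2(\mu)$. Define
\[
\rho(s,t)=\E Z(s)Z(t),\quad \delta(s,t)=\sqrt{1-\rho(s,t)},\quad d(s,t)=\{\E(Y(s)-Y(t))^2\}^{1/2}.
\]
For $0\le r\le1$ and standard normal variables $\xi,\xi'$, jointly Gaussian with correlation $1-r^2$, put
\[
\phi_f(r)^2=\tfrac12\,\E(f(\xi)-f(\xi'))^2,
\]
and put $\phi_f(r)=\phi_f(1)$ for $r>1$. For a pseudometric $e$,
\[
\gamma_2(T,e)=\inf\sup_t\sum_{m\ge0}2^{m/2}\operatorname{diam}_e A_m(t).
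\]
The infimum is over increasing sequences of partitions, the first trivial and the $m$-th with at most $2^{2^m}$ cells, and $A_m(t)$ is the cell containing $t$. By the majorizing measure theorem \cite{ta}, if $e$ is the $L^2$ distance of a centered Gaussian process, then $\gamma_2(T,e)$ is equivalent to its expected supremum up to universal constants. We also use Gaussian concentration, Sudakov's minoration and the Sudakov--Fernique comparison \cite[Chapter 3]{lt}. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\begin{theorem}\label{th1}
Let $Y$ be a square integrable process of the form \textup{(A)} satisfying \textup{(H)}. Then $S_n$ converges if and only if \textup{(P)} and \textup{(E)} hold.
\end{theorem}

\begin{remark}
Hypothesis (H) cannot be removed, by a classical example of independent events \cite{du}. Let $Y(k)$, $k\ge1$, be independent indicators with means $p_k=\log^{-2}(k+2)$. This process has the form (A), is bounded, and satisfies (P) because $p_k\log k\to0$. But $\sum_kp_k^n=\infty$ for each $n$, so $\|S_n\|\ge\sqrt n$ almost surely. Monotonicity cannot be removed either, since every process on a countable set is, in law, a measurable function of one normal variable.
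\end{remark}

The theorem comes from the next inequality, proved in Section \ref{sec4}.

\begin{proposition}\label{key}
Let $w\ge1$ and $\eta=4^{-m_0}$, where $m_0\ge1$ is an integer. There is $n_0(w,\eta)$ such that the following holds for $n\ge n_0(w,\eta)$. Suppose that $T$ is finite, $\rho\ge3/4$, $\E\max_tZ(t)\le w$, the $f_t$ are nondecreasing, and
\[
0\le f_t\le\eta\sqrt n,\qquad \PP(\|Y\|>\lambda)\le\lambda^{-2}\quad(\lambda>0).
\]
Then
\[
\E\max_tS_n(t)+\E\max_t(-S_n(t))\le C\{\gamma_2(T,d)+\eta^{1/8}\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th1}]
Only sufficiency has to be shown. We may suppose $\E Y=0$. Let $\mathbb G$ be the tight Gaussian process given by (P), whose $L^2$ distance is $d$.

\medskip\noindent\textbf{Boundedness of $Z$.} Lemma \ref{lphi} gives
\[
\min(1,\delta(s,t))\sqrt{\operatorname{Var}Y(t)}\le\phi_{f_t}(\delta(s,t))\le\sqrt2\,d(s,t).
\]
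If the variances are bounded below, then $\delta$ is at most a multiple of $d$, and $Z$ is bounded by the Sudakov--Fernique inequality. Thus
\begin{equation}\label{bdd}
\text{(H) and (P) imply that } w:=1+\E\sup_tZ(t)<\infty .
\end{equation}
In particular $(T,\delta)$ is totally bounded, and $T$ splits into a finite number $N_0$ of sets on which $\rho\ge3/4$.

\medskip\noindent\textbf{Truncation.} The processes $Y^+$ and $Y^-$ are nondecreasing functions of $Z$ and $-Z$ respectively. Their $L^2$ distances are at most $d$ and their norms are at most $\|Y\|$. It suffices to prove asymptotic tightness for each, and we treat $Y^+$. After scaling, $\PP(\|Y\|>\lambda)\le\lambda^{-2}$ for all $\lambda>0$. For fixed $\eta$, (E) gives
\[
n\PP(\|Y\|>\eta\sqrt n)\to0,\qquad \sqrt n\,\E(\|Y\|-\eta\sqrt n)^+\to0 .
\]
So we may work with the normalized centered sums $S_n'$ of $Y^+\wedge\eta\sqrt n$.

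\medskip\noindent\textbf{Tightness.} Let $N(a)$ be the least number of $d$-balls of radius $a$ that cover $T$, and let
\[
\omega(a)=\E\sup_{d(s,t)\le2a}|\mathbb G(s)-\mathbb G(t)|.
\]
Since $\mathbb G$ is tight, $\omega(a)\to0$ and $a\sqrt{\log N(a)}\to0$ as $a\to0$ \cite[Corollary 3.19]{lt}. Partition $T$ into at most $N_0N(a)$ sets $A$ with $d$-diameter at most $2a$ on which $\rho\ge3/4$. Let $O_A$ be the oscillation of $S_n'$ on $A$. Proposition \ref{key}, applied to the finite subsets of $A$, gives $\E O_A\le C(\omega(a)+\eta^{1/8})$ for large $n$.

The increments of the summands on $A$ have standard deviation at most $2a$ and are bounded by $2\eta\sqrt n$. Talagrand's concentration inequality \cite{bo} therefore reads
\[
\PP\{O_A>2\E O_A+C(a\sqrt x+\eta x)\}\le e^{-x},\qquad x>0.
\]
Given $\varepsilon\in(0,1)$, take $x=\log(N_0N(a)/\varepsilon)$. Choose first $a$ and then $\eta$ small. We obtain $\PP(\max_AO_A>\varepsilon)\le\varepsilon$ for large $n$. Together with the finite-dimensional central limit theorem, this proves convergence \cite[Theorems 1.5.4 and 1.5.6]{vw}.
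\end{proof}

\section{Laws of the L-statistics and of the residual process}\label{sec3}

Let $Y$ have the form (A), let the $\ell_t$ in (\ref{Jn}) be monotone, and let $c$ be Lipschitz on $[0,1]$. Changing the sign of $\ell_t$ only changes the sign of $J_n(t)$, so we take $\ell_t$ nondecreasing. Then
\[
X(t)=\ell_t(Y(t))=h_t(Z(t))
\]
has the form (A), with $h_t=\ell_t\circ f_t$. Let $H_t$ be its distribution function and define
\[
J(t)=\int_0^1c(u)H_t^{-1}(u)\,du,\qquad I(t)=\int_0^{X(t)}c(H_t(x))\,dx,
\]
and $\Gamma(s,t)=\operatorname{Cov}(I(s),I(t))$. Integration by parts shows that, up to a constant depending on $t$, $I(t)$ equals $(\mathcal K_ch_t)(Z(t))$, where
\begin{equation}\label{Kc}
\mathcal K_ch(z)=c(\Phi(z))h(z)+\int_z^\infty h(x)c'(\Phi(x))\,\mu(dx).
\end{equation}
The two terms correspond to the empirical process and the residual process of \cite{lo}. In this section constants may depend on $c$.

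\begin{theorem}\label{th2}
Suppose that $X$ is square integrable and $\sup_t|\E X(t)|<\infty$.
\begin{itemize}
\item[(a)] Let $X$ satisfy \textup{(H)} and let $\min c>0$. Then $\sqrt n(J_n-J)$ converges if and only if $X$ satisfies \textup{(P)} and \textup{(E)}. In that case it converges for every Lipschitz score, of any sign.
\item[(b)] Let $X$ satisfy \textup{(E)} and let $c\ge0$. Suppose that $Z$ is bounded or that $\inf_t\Gamma(t,t)>0$. Then $\sqrt n(J_n-J)$ converges if and only if $\Gamma$ is the covariance of a tight Gaussian element of $\ell^\infty(T)$.
\end{itemize}
In both cases the limit is centered Gaussian with covariance $\Gamma$.
\end{theorem}

\begin{proof}
\textbf{Empirical distribution functions.} We first show that, if $Z$ is bounded,
\begin{equation}\label{kappa}
\kappa_n:=\sup_{t,z}\Big|\frac1n\sum_{j=1}^n1_{(Z_j(t)\le z)}-\Phi(z)\Big|=O_P(n^{-1/3}).
\end{equation}
After a finite partition we may suppose $\rho\ge3/4$. Let $a=n^{-1/3}$ and $g_z(x)=\min(1,(x-z)^+/a)$. Consider the process $g_z(Z(t))$, indexed by $T\times\mathbb Q$. Since $|g_z'|_2^2\le1/a$, Lemma \ref{lphi} bounds its $L^2$ distance by
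\[
\sqrt{2/a}\,\delta(s,t)+|g_z-g_{z'}|_2 .
\]
Monotone functions with values in $[0,1]$ have $L^2(\mu)$ entropy at most $C/\varepsilon$ \cite[Theorem 2.7.5]{vw}. Hence the $\gamma_2$ functional of this distance is $O(a^{-1/2})$. By Proposition \ref{key} with $\eta=1/4$, the empirical means of $g_z(Z(t))$ are uniformly within $O_P((na)^{-1/2})$ of their expectations. The indicator of $(z,\infty)$ lies between $g_z$ and $g_{z-a}$, whose expectations differ by at most $a$. This gives (\ref{kappa}).

\medskip\noindent\textbf{Linearization.} We claim that, if $Z$ is bounded and $X$ satisfies (E), then uniformly in $t$
\begin{equation}\label{lin}
\sqrt n(J_n(t)-J(t))=\frac1{\sqrt n}\sum_{j=1}^n\{I_j(t)-\E I(t)\}+o_P(1).
\end{equation}
Put $\Psi(u)=\int_0^uc$. Replacing $c(j/n)/n$ by $\Psi(j/n)-\Psi((j-1)/n)$ changes $J_n$ by at most $Cn^{-2}\sum_j\|X_j\|=O_P(1/n)$. After this change,
\[
J_n(t)-J(t)=-\int\{\Psi(H_{t,n}(x))-\Psi(H_t(x))\}\,dx,
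\]
where $H_{t,n}$ is the empirical version of $H_t$. The first-order Taylor term gives the sum in (\ref{lin}), and the remainder is at most $C\int(H_{t,n}-H_t)^2dx$.

Let $p(x)=\PP(\|X\|\ge x)$, with empirical version $p_n$. The difference $|H_{t,n}(x)-H_t(x)|$ is at most $\kappa_n$ and at most $p_n(|x|)+p(|x|)$. For $\lambda=\varepsilon n^{1/6}$, (\ref{kappa}) and (E) give
\[
\int(H_{t,n}-H_t)^2dx\le2\lambda\kappa_n^2+2\kappa_n\int_\lambda^\infty(p_n+p)\,dx
=\varepsilon\,O_P(n^{-1/2})+o_P(n^{-1/2}).
\]
Letting $\varepsilon\to0$ proves (\ref{lin}). On a finite index set its hypotheses always hold. So the finite-dimensional limits are always Gaussian with covariance $\Gamma$, and convergence forces $I$ to be pregaussian.

\medskip\noindent\textbf{Proof of (b).} Necessity has just been shown. If $c\ge0$, then $I$ has the form (A), and it satisfies (E) because $|I(t)|\le C|X(t)|$. If $I$ is pregaussian, then $Z$ is bounded by (\ref{bdd}). Theorem \ref{th1} and (\ref{lin}) give convergence.

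\medskip\noindent\textbf{Comparison of covariances.} Write $\operatorname{sd}$ for standard deviation and put $\Delta=\operatorname{sd}(X(s)-X(t))$. The comonotone coupling maximizes covariance, so
\[
\operatorname{sd}((h_s-h_t)(Z(s)))\le\Delta,\qquad \operatorname{sd}(h_t(Z(s))-h_t(Z(t)))\le2\Delta .
\]
The linear operator $\mathcal K_c$ is bounded on $L^2(\mu)$ and sends constants to constants. Also $\mathcal K_ch_t$ is a $C$-Lipschitz function of $h_t$. Therefore $\operatorname{sd}(I(s)-I(t))\le C\Delta$, and (P) passes from $X$ to $I$. If $\min c>0$, then $X$ is obtained from $I$ with the score $1/c$, so (P) also passes from $I$ to $X$.

\medskip\noindent\textbf{Proof of (a).} If $X$ satisfies (H), (P) and (E), then $Z$ is bounded. Part (b) gives convergence for all nonnegative Lipschitz scores, and taking differences gives it for all Lipschitz scores.

Conversely, suppose that $c_*=\min c>0$ and that $\sqrt n(J_n-J)$ converges to $\mathbb G$. Then $I$, and hence $X$, is pregaussian. To prove (E), take an independent sample $(X_j')$ and fix $\varepsilon\in(0,1)$. Let $S$ be an independent uniformly distributed subset of $\{1,\dots,\lfloor\varepsilon n\rfloor\}$. Let $J_n^S$ be the statistic with $X_j$ replaced by $X_j'$ for $j\in S$. It has the law of $J_n$, so $\sqrt n(J_n^S-J_n)$ is asymptotically tight. By (\ref{lin}) on finite sets, its limit is $\sqrt\varepsilon\,\mathbb G$.

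Changing one observation from $x$ to $x'$ moves all order statistics in the same direction, and so moves $J_n(t)$ by at least $c_*|x-x'|/n$. Suppose that $\|X_j-X_j'\|>2\sqrt n/c_*$ for some $j\le\varepsilon n$. Then, of any two sets $S$ that differ only by $j$, at least one satisfies $\sqrt n\|J_n^S-J_n\|>1$. With $\pi_n=\PP(\|X-X'\|>2\sqrt n/c_*)$, we get
\[
\limsup_n\{1-(1-\pi_n)^{\lfloor\varepsilon n\rfloor}\}\le2\PP(\sqrt\varepsilon\|\mathbb G\|\ge1)=o(\varepsilon).
\]
Hence $n\pi_n\to0$. The variances of $X$ are bounded by (P). Chebyshev's inequality, applied to $X'$ given $X$, then yields
\[
\PP(\|X-\E X\|>2\lambda)\le2\PP(\|X-X'\|>\lambda)
\]
for large $\lambda$. This proves (E).
\end{proof}

For the residual process, put $Q_t(y)=\int_{x\ge y}q_t(x)\,dG_t(x)$. The limiting covariance found in \cite{lo} is $\Gamma_1(s,t)=\operatorname{Cov}(Q_s(Y(s)),Q_t(Y(t)))$.

\begin{proposition}
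Let $Y$ have the form \textup{(A)} with continuous $G_t$. Let the $q_t$ be nonnegative, with supremum norms and total variations bounded uniformly in $t$. Suppose that $Z$ is bounded or that $\inf_t\Gamma_1(t,t)>0$. Then $\beta_n$ converges if and only if $\Gamma_1$ is the covariance of a tight Gaussian element of $\ell^\infty(T)$.
\end{proposition}

\begin{proof}
With $D=G_{t,n}-G_t$,
\[
\beta_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{Q_t(Y_j(t))-\E Q_t(Y(t))\}+\sqrt n\int q_tD\,dD .
\]
Almost surely there are no ties, so $2D\,dD=d(D^2)+n^{-1}dG_{t,n}$. By the bound on the variations, the last term is $O(\sqrt n\,\kappa_n^2+n^{-1/2})$ uniformly in $t$. It is negligible when $Z$ is bounded, and in particular on finite sets. This gives necessity. The process $Q_t(Y(t))$ is bounded and has the form (A), so (\ref{bdd}) and Theorem \ref{th1} give sufficiency.
\end{proof}

\begin{application}
Let $T=[0,1]\cap\mathbb Q$ and let $Z$ be stationary, with a continuous correlation $\rho(s)$ that is nonincreasing on $[0,1]$. Let $X=h(Z)$ with $h\in L^2(\mu)$ monotone and nonconstant, so that (H) holds. By the Dudley--Fernique theorem \cite[Chapter 13]{lt}, (P) becomes
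\begin{equation}\label{test}
\int_0^{1/2}\frac{\phi_h(\sqrt{1-\rho(s)})}{s\sqrt{\log(1/s)}}\,ds<\infty .
\end{equation}
Consider lognormal incomes $Y=e^Z$, a poverty line $z>0$, and the Foster--Greer--Thorbecke index of order $\alpha\ge0$. Here $c=1$ and $\ell(y)=(1-y/z)^\alpha1_{(y<z)}$. Condition (E) is trivial, and as $r\to0$,
\[
\phi_h(r)^2\asymp r^{2\alpha+1}+r^2\int_r^1x^{2\alpha-2}dx .
\]
If $1-\rho(s)\asymp(\log(1/s))^{-b}$ near zero, (\ref{test}) shows that the empirical index satisfies the uniform central limit theorem exactly when
\[
b\,\min(1,\alpha+\tfrac12)>1 .
\]
\end{application}

\section{Proof of the maximal inequality}\label{sec4}

We prove Proposition \ref{key}. Put $K=\gamma_2(T,d)+\eta^{1/8}$ and fix a sign. We have to show that $\E\max_t\pm S_n(t)\le CK$.

\medskip\noindent\textbf{Step 1. Lowering the tops of the functions.} Put
\[
\lambda_i=2^{-i}\sqrt n,\qquad \bPhi(u_i)=2^{-i}/n,\qquad U=2\sqrt{\log n},\qquad i_1=\lceil(\log n)^{3/4}\rceil .
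\]
We take $n$ so large that $i_1>2m_0$, $Uw\le i_1$ and $u_{i_1-1}\ge w+\sqrt{2\log n}$, and that $1\le U/2\le u_i$ and $i\log8\le u_i^2/32$ for $0\le i\le i_1$.

Let $i(t)$ be the least $i$ with $2m_0<i<i_1$ and $f_t(u_i)>\lambda_i$, and let $i(t)=i_1$ if there is none. Since $f_t\le\lambda_{2m_0}$, in all cases $f_t(u_{i(t)-1})\le\lambda_{i(t)-1}$. Put $T_i=\{t:i(t)=i\}$. For $i<i_1$,
\[
\PP(\max_{T_i}Z>u_i)\le\PP(\|Y\|>\lambda_i)\le8^i\,\bPhi(u_i).
\]
Lemma \ref{lhalf}(a) gives
\begin{equation}\label{Ti}
\gamma_2(T_i,1\wedge U\delta)\le Ci .
\end{equation}
This holds for $i=i_1$ too, because $Uw\le i_1$.

Let $\mathcal N=\max_t\#\{j\le n:Z_j(t)>u_{i(t)-1}\}$. Gaussian concentration gives $\PP(\max_TZ>u_{i_1-1})\le1/n$. By Lemma \ref{lhalf}(b), for $k$ larger than a universal constant,
\[
\PP(\mathcal N\ge k)\le\frac1{k!}\Big\{1+\sum_{i\ge1}(C2^{-i})^ke^{Ci\sqrt k}\Big\}\le\frac{C^k}{k!}.
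\]
So $\E\mathcal N\le C$. Put $\tilde f_t=f_t\wedge\lambda_{i(t)-1}$. Then
\begin{equation}\label{clip}
0\le f_t-\tilde f_t\le\eta\sqrt n\,1_{(u_{i(t)-1},\infty)},\qquad |f_t-\tilde f_t|_2\le\eta\,2^{(1-i(t))/2}.
\end{equation}
Replacing $f_t$ by $\tilde f_t$ changes $\E\max_t\pm S_n(t)$ by at most $\eta(\E\mathcal N+1)\le C\eta$. It remains to treat the functions $\tilde f_t$.

\medskip\noindent\textbf{Step 2. Partitions.} Take nearly optimal sequences of partitions for $\gamma_2(T,d)$, for $\gamma_2(T,\delta)\le Cw$, and for each of the bounds (\ref{Ti}). At level $m$, use the $m$-th partitions of the sets $T_i$ with $i\le2^m$, and keep $\bigcup_{i>2^m}T_i$ as one cell. Let $\mathcal P_m$ be the common refinement of this partition and the $m$-th partitions for $d$ and $\delta$. The sequence is increasing, $\mathcal P_0=\{T\}$, and $\log|\mathcal P_m|\le C2^m$. We end it at a large level $M>m_0$ with the partition into singletons. All levels below are at most $M$.

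Let $P_m(t)$ be the cell of $t$, and let $\delta_m(t)$ be its $\delta$-diameter. We often omit $t$. Define
\[
\psi_t(r)=\phi_{\tilde f_t}(r)+\frac Kw\,r,\qquad
D_m=3\operatorname{diam}_dP_m(t)+\frac Kw\,\delta_m+2\eta\,2^{-2^m/2}.
\]
The sequence $D_m$ is nonincreasing, and
\begin{equation}\label{Dm}
\sum_m2^{m/2}D_m\le CK,\qquad\psi_t(\delta_m)\le D_m,\qquad|\tilde f_s-\tilde f_t|_2\le D_m\quad(s\in P_m(t)).
\end{equation}
For the second bound, choose $s\in P_m(t)$ with $\delta(s,t)\ge\delta_m/2$, and use $\phi_{\tilde f_t}\le\phi_{f_t}$ and Lemma \ref{lphi}. For the third, use Lemma \ref{lphi}. Either $i(s)=i(t)$ and the truncation is a contraction, or both exceed $2^m$ and (\ref{clip}) applies.

The numbers
\[
p_m=2^{-\min(i(t),2^m)},\qquad y_m=\sqrt{p_m}\,(1\wedge U\delta_m)
\]
depend only on $P_m(t)$. By (\ref{Ti}), $\sum_m2^{m/2}(1\wedge U\delta_m)\le Ci(t)$. Since $i(t)>2m_0$,
\begin{equation}\label{ym}
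\sum_{m\ge m_0}2^{m/2}y_m\le\sum_{m\ge m_0}2^{m/2}2^{-2^m/2}+Ci(t)2^{-i(t)/2}\le C\eta^{1/4}.
\end{equation}

We now attach three labels to $t$ at each level $m\ge m_0$.

\emph{First label.} Let $e_m$ be the least integer power of $2$ that is at least $D_m+K2^{-2m/3}$. It takes at most $Cm$ values, is nonincreasing in $m$, and satisfies
\begin{equation}\label{em}
\sum_{m\ge m_0}2^{m/2}e_m\le CK .
\end{equation}
Put $r_m=\max_{s\in P_m(t)}\psi_s^{-1}(e_m(t))>0$. This number depends only on $P_m(t)$ and $e_m(t)$, and is nonincreasing in $m$. By (\ref{Dm}), $e_m\le\psi_t(r_m)\le2e_m$. As $\psi_t$ is increasing and $\psi_t(r)/r$ is nonincreasing,
\begin{equation}\label{ratio}
\delta_k/r_m\le D_k/e_m\le1\qquad(k\ge m).
\end{equation}

\emph{Second label.} Put $v_k=2^{k/2}\delta_k^2/e_k$ and $V_m=\sum_{k\ge m}v_k$. By (\ref{ratio}) and (\ref{Dm}),
\begin{equation}\label{Vm}
V_m\le CKr_m^2/e_m^2 .
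\end{equation}
Round $V_m$ up to an integer multiple $\overline V_m$ of $2^{-m}Kr_m^2/e_m^2$. The label is that integer, and it takes at most $C2^m$ values.

\emph{Third label.} This is a pair of nondecreasing functions $g_m^\pm$, chosen from a list of at most $\exp(C2^m)$ pairs, such that
\begin{equation}\label{br}
g_m^-\le(\tilde f_t-\lambda_{2m})^+\le g_m^+,\qquad|b_m|_2\le2m^22^{-m},\quad\text{where }b_m=g_m^+-g_m^- .
\end{equation}
To construct the list, write $(\tilde f_t-\lambda_{2m})^+=\sum_{i=1}^{2m}\min((\tilde f_t-\lambda_i)^+,\lambda_i)$. The $i$-th summand is monotone, takes values in $[0,\lambda_i]$, and vanishes outside a fixed half-line of $\mu$-measure at most $\lambda_i^{-2}$. Under any probability measure, the monotone functions with values in $[0,1]$ are covered by $\exp(C/\varepsilon)$ brackets of $L^2$ size $\varepsilon$ \cite[Theorem 2.7.5]{vw}. Apply this to $\mu$ conditioned on each half-line, with $\varepsilon=m2^{-m}$, and add the brackets. Their ends become monotone when replaced by the infimum and supremum of their members. Since $K\ge\eta^{1/8}$,
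\begin{equation}\label{be}
\sum_{m\ge m_0}|b_m|_2^2/e_m^2\le CK^{-2}\sum_{m\ge m_0}m^42^{-2m/3}\le C.
\end{equation}

Let $\mathcal A_m$ be the refinement of $\mathcal P_m$ by all labels of levels $m_0,\dots,m$, with cells $A_m=A_m(t)$. This sequence is increasing, $\mathcal A_0=\{T\}$, and $\log|\mathcal A_m|\le C2^m$. The objects $\delta_m,p_m,y_m,e_m,r_m,\overline V_m,g_m^\pm$ depend only on $A_m$.

\medskip\noindent\textbf{Step 3. Comparison with a branching process.} Attach independent Brownian motions on $[0,1]$ to the pairs $(m,A)$ with $A\in\mathcal A_m$. Let $W_m^t$ be the one attached to $(m,A_m(t))$. Put $s_{-1}=0$, $s_m=1-\delta_m^2$, and
\[
\widetilde Z(t)=\sum_{m=0}^M\sqrt{s_m-s_{m-1}}\;W_m^t(1).
\]
This Gaussian process has unit variances. If $m$ is the last level at which $s$ and $t$ share a cell, then $\E\widetilde Z(s)\widetilde Z(t)=1-\delta_m^2\le\rho(s,t)$.

Replacing $Z$ by $\widetilde Z$ can only increase $\E\max_t\pm S_n(t)$. To see this, first suppose the $\tilde f_t$ smooth with bounded derivatives, and consider
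\[
z\longmapsto\frac1a\log\sum_t\exp\Big(\pm a\sum_{j=1}^n\{\tilde f_t(z_{j,t})-\mu(\tilde f_t)\}\Big).
\]
Its mixed derivative in $z_{j,s}$ and $z_{j,t}$ is nonpositive for $s\ne t$, because $\tilde f_s'\tilde f_t'\ge0$. The Gaussian interpolation formula shows that its expectation increases when the off-diagonal covariances decrease. Let $a\to\infty$, and remove the smoothness assumption by mollification.

\medskip\noindent\textbf{Step 4. The law of one observation.} Take $n$ independent copies of the branching process. Let $\tau$ maximize $\pm S_n$, with ties broken by a fixed order on $T$, and let $\pi$ be its law. On the space of points $(t,W_0,\dots,W_M)$ define two probability measures:
\begin{itemize}
\item $\sQ$ is the law of $(\tau,W_0^\tau,\dots,W_M^\tau)$, the paths being those of the first copy;
\item under $\sP$, $t$ has law $\pi$, and the $W_m$ are Brownian motions independent of each other and of $t$.
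\end{itemize}
Put
\[
B_m=\sum_{l\le m}\sqrt{s_l-s_{l-1}}\,W_l(1),\qquad B_{m,\theta}=B_m+\sqrt{s_{m+1}-s_m}\,W_{m+1}(\theta),
\]
for $0\le\theta\le1$, and $F=\tilde f_t(B_M)$. By exchangeability, the expected maximum equals $\pm\sqrt n(\E_\sQ F-\E_\sP F)$. So we must prove
\begin{equation}\label{goal}
|\E_\sQ F-\E_\sP F|\le CK/\sqrt n .
\end{equation}

Let $\cF_m$ be generated by $A_m,W_0,\dots,W_m$. For $m<M$, let $\cF_{m,\theta}$ be generated by $\cF_m$, $A_{m+1}$ and the restriction of $W_{m+1}$ to $[0,\theta]$. Thus $\cF_m\subset\cF_{m,0}\subset\cF_{m,1}=\cF_{m+1}$. Let $L_m$ and $L_{m,\theta}$ be the densities of $\sQ$ with respect to $\sP$ on these fields. Then $L_0=1$, and $L_{m,\theta}$ is a Brownian martingale in $\theta$, which we take continuous.

Fix $A\in\mathcal A_m$ with $\pi(A)>0$. The paths attached to $A$ and its ancestors form $n$ independent vectors, one for each copy. Conditioning on $\{\tau\in A\}$ gives them a joint law of relative entropy at most $\log(1/\pi(A))$. Relative entropy with respect to a product measure dominates the sum of the marginal ones, and these are equal by symmetry. With $\chi(x)=x\log x-x+1$, this says that
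\begin{equation}\label{ent}
\E_\sP[\chi(L_m)\mid A_m]\le\varepsilon_m:=\frac1n\log\frac1{\pi(A_m)}.
\end{equation}
Put $\zeta(t)=1+\max_mn2^{-m}\varepsilon_m$. Since $\pi(\zeta>1+x)\le\sum_m|\mathcal A_m|e^{-x2^m}$,
\begin{equation}\label{zeta}
\varepsilon_m\le\zeta\,2^m/n,\qquad\E_\pi\zeta\le C .
\end{equation}

We also use F\"ollmer's theorem \cite{fo}. Under a law of finite entropy $H$ relative to Wiener measure, the coordinate process is a Brownian motion plus the integral of an adapted drift, and the expected squared $L^2$ norm of the drift is $2H$. Apply it, given $A_{k+1}$, to the concatenation of $W_0,\dots,W_{k+1}$. Under $\sQ$, the path $W_{k+1}$ is then an $(\cF_{k,\theta})_\theta$-Brownian motion plus the integral of a drift. The $L^2[0,1]$ norm $a_k$ of this drift satisfies
\begin{equation}\label{drift}
\E_\sQ[a_k^2\mid A_{k+1}]\le2\varepsilon_{k+1}.
\end{equation}

\medskip\noindent\textbf{Step 5. Stopping.} Let $(\sigma,\vartheta)$ be the first pair $(m,\theta)$, in lexicographic order, with $L_{m,\theta}\ge2$. Put $\sigma=M$ if there is none. Then $\{\sigma\ge m\}\in\cF_m$, and $L_m\le2$ on this event. For $m<M$, the event $\{\sigma=m\}$ is contained in $O_m=\{\sup_\theta L_{m,\theta}\ge2\}$. Since $x\le C\chi(x)$ for $x\ge2$, optional stopping and (\ref{ent}) give
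\begin{equation}\label{Om}
\sP(O_m\mid A_{m+1})\le\sQ(O_m\mid A_{m+1})\le C\varepsilon_{m+1}.
\end{equation}

We shall use the following domination. Let $\Theta_{m,\theta}\ge0$ be adapted and continuous in $\theta$, with $\Theta_{m,0}$ measurable for $\cF_m$. Then for $x>0$,
\begin{equation}\label{dom}
\sQ(\sigma<M,\ \Theta_{\sigma,\vartheta}\ge x)\le2\,\sP\big(\sup_{m,\theta}\Theta_{m,\theta}\ge x\big).
\end{equation}
Indeed, on the event on the left, the first pair $(m,\theta)$ with $\Theta_{m,\theta}\ge x$ is not later than $(\sigma,\vartheta)$. If $\theta=0$, this passage is observed in $\cF_m$, and $L_m\le2$. If $\theta>0$, then $L_{m,\theta}\le2$ by continuity. In each case the density at the passage is at most $2$. Summing over these disjoint cases gives (\ref{dom}).

Choose a point $t_m$ in each cell $A_m$, and put $F_m=\E_\sP[\tilde f_{t_m}(B_M)\mid\cF_m]$. Then $F_M=F$. Under $\sP$, given $t$ and $\cF_m$, the variable $B_M$ is normal with mean $B_m$ and variance $\delta_m^2$. So by (\ref{Dm}),
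\begin{equation}\label{Fm}
\E_\sP[(F-F_m)^2\mid t]^{1/2}\le\phi_{\tilde f_t}(\delta_m)+|\tilde f_t-\tilde f_{t_m}|_2\le2D_m .
\end{equation}
Telescoping gives
\[
\E_\sQ F_\sigma-\E_\sP F=\sum_{m=1}^M\E_\sP\big[(L_m1_{(\sigma\ge m)}-1)(F_m-F_{m-1})\big].
\]
We have $(L_m1_{(\sigma\ge m)}-1)^2\le C\chi(L_m)+\sum_{l<m}1_{O_l}$. By (\ref{ent}), (\ref{zeta}) and (\ref{Om}), its $\sP$-expectation given $t$ is at most $C\zeta2^m/n$. The Cauchy--Schwarz inequality, (\ref{Fm}) and (\ref{Dm}) now yield
\[
|\E_\sQ F_\sigma-\E_\sP F|\le CK/\sqrt n .
\]

\medskip\noindent\textbf{Step 6. The remainder after stopping.} It remains to bound $\E_\sQ|F-F_\sigma|$. The difference vanishes if $\sigma=M$. By (\ref{Om}), the event $\{\sigma<m_0\}$ contributes at most $\eta\sqrt n\cdot C2^{m_0}/n=C\sqrt{\eta/n}$. From now on, all expectations of stopped quantities are restricted to $\{m_0\le\sigma<M\}$.

For $m\ge m_0$ define
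\[
\cM_m(y)=1_{(|y|\le2U)}\sup_{0<h\le2/U}\frac{g_m^+(y+h)-g_m^-(y-h)}{r_m+h}.
\]
We compare it with the operators $\cM[f,r]$ and $\Lambda$ of Lemma \ref{lmax}. By monotonicity and (\ref{br}),
\begin{align*}
g_m^+(y+h)-g_m^-(y-h)&\le\frac1h\int_h^{2h}\{g_m^+(y+x)-g_m^-(y-x)\}\,dx\\
&\le\tilde f_t(y+2h)-\tilde f_t(y-2h)+4\Lambda b_m(y)
\end{align*}
for $|y|\le2U$ and $h\le2/U$. Hence $\cM_m\le2\cM[\tilde f_t,r_m]+4\Lambda b_m/r_m$. We claim that, for each $t$,
\begin{equation}\label{Mm}
|r_m\cM_m|_2\le Ce_m,\qquad\int\max_{m\ge m_0}\overline V_m\cM_m^2\,d\mu\le CK .
\end{equation}
The first bound follows from Lemma \ref{lmax}, $\psi_t(r_m)\le2e_m$ and (\ref{be}). For the second, note that $\cM[\tilde f_t,r_m]\le\cM[\tilde f_t,r_k]$ for $k\ge m$. With (\ref{Vm}), this gives
\[
\max_m\overline V_m\cM_m^2\le K\sum_m2^{-m}\frac{r_m^2\cM_m^2}{e_m^2}+8\sum_kv_k\cM[\tilde f_t,r_k]^2+CK\sum_m\frac{(\Lambda b_m)^2}{e_m^2}.
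\]
The first and third terms have integral at most $CK$. The integral of the second is at most $C\sum_kv_ke_k^2/r_k^2\le C\sum_k2^{k/2}e_k\le CK$. This proves (\ref{Mm}).

Next put $\Upsilon_m(y)=|\tilde f_{t_m}(y)-F_m|+b_m(y)$ and
\[
R_{m,\theta}=\E_\sP[\cM_m(B_M)\mid\cF_{m,\theta}],\qquad N_{m,\theta}=\E_\sP[\Upsilon_m(B_M)\mid\cF_{m,\theta}].
\]
These are integrals against the normal law with mean $B_{m,\theta}$ and variance $\delta_m^2-\theta(s_{m+1}-s_m)$. In particular they are continuous in $\theta$ almost surely, they are $\cF_m$-measurable at $\theta=0$, and they do not change if we also condition on $t$. Doob's inequality given $t$, with (\ref{Mm}), (\ref{Fm}) and (\ref{be}), yields
\begin{equation}\label{doob}
\E_\sP\big[\sup_\theta(N_{m,\theta}+r_mR_{m,\theta})^2\mid t\big]\le Ce_m^2,\qquad
\E_\sP\sup_{m,\theta}\overline V_mR_{m,\theta}^2\le CK .
\end{equation}
For the second bound, apply Doob's inequality to the single martingale with terminal value $\max_l\overline V_l^{1/2}\cM_l(B_M)$.

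A star will denote evaluation at $(\sigma,\vartheta)$. By the decomposition preceding (\ref{drift}),
\[
|B_M-B^*|\le\Xi_1+\Xi_2,\qquad\Xi_2=\sum_{\sigma\le k<M}\delta_ka_k ,
\]
where $\Xi_1$ is the absolute value of the $\sQ$-martingale part. Its conditional second moment at the stopping time is at most $\delta_\sigma^2$. Put $h=\delta_\sigma+\Xi_1+\Xi_2$.

The normal law defining $N^*$ and $R^*$ gives mass more than $1/2$ to $[B^*-\delta_\sigma,B^*+\delta_\sigma]$. So this interval contains points $y,y'$ with $\Upsilon_\sigma(y)\le2N^*$ and $\cM_\sigma(y')\le2R^*$. Since $t$ and $t_\sigma$ have the same bracket, $|\tilde f_t(y)-F_\sigma|\le2N^*+\lambda_{2\sigma}$. Moreover
\[
|F-\tilde f_t(y)|\le\tilde f_t(B^*+h)-\tilde f_t(B^*-h).
\]
The right side is always at most $\lambda_{i(t)-1}$. If $|B^*|\le U$ and $0<h\le1/U$, it is also at most
\[
g_\sigma^+(y'+2h)-g_\sigma^-(y'-2h)+\lambda_{2\sigma}\le2R^*(r_\sigma+2h)+\lambda_{2\sigma}.
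\]
Consequently
\begin{multline}\label{four}
|F-F_\sigma|\le2\lambda_{2\sigma}+\{2N^*+2R^*(r_\sigma+2\delta_\sigma+2\Xi_1)\}\\
+4R^*\Xi_2+\lambda_{i(t)-1}1_{(|B^*|>U\text{ or }h>1/U)} .
\end{multline}

\medskip\noindent\textbf{Step 7. The four terms of (\ref{four}).} By (\ref{Om}) and (\ref{zeta}), the first has expectation at most $Cn^{-1/2}\sum_{m\ge m_0}2^{-m}\le C\sqrt{\eta/n}$.

For the second, condition at the stopping time and use $\delta_\sigma\le r_\sigma$. Its expectation is at most $C\E_\sQ(N^*+r_\sigma R^*)$, and
\[
N^*+r_\sigma R^*\le\frac{2^{\sigma/2}}{\sqrt n\,e_\sigma}(N^*+r_\sigma R^*)^2+\sqrt n\,2^{-\sigma/2}e_\sigma .
\]
Apply (\ref{dom}) and (\ref{doob}) to the first summand, and (\ref{Om}) to the second. By (\ref{em}), the total is at most $Cn^{-1/2}\E_\pi[\zeta\sum_m2^{m/2}e_m]\le CK/\sqrt n$.

For the third, the arithmetic--geometric mean inequality for each $k$ gives
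\[
R^*\Xi_2\le n^{-1/2}\,\overline V_\sigma(R^*)^2+\sqrt n\sum_{k\ge m_0}2^{-k/2}e_ka_k^2 .
\]
The first summand has expectation at most $CK/\sqrt n$ by (\ref{dom}) and (\ref{doob}). So has the second, by (\ref{drift}), (\ref{zeta}) and (\ref{em}).

For the fourth, (\ref{dom}) and the Brownian maximal inequality give $\sQ(|B^*|>U)\le4e^{-U^2/2}=4n^{-2}$. This event contributes at most $4\eta n^{-3/2}$. Suppose now that $h>1/U$. Then either $U(\delta_\sigma+\Xi_1)\ge1/2$, or else $U\Xi_2>1/2$ and $U\delta_k<1$ for all $k\ge\sigma$. Since $2^{-i(t)}\le p_k$ for every $k$,
\[
2^{-i(t)}1_{(h>1/U)}\le4p_\sigma\{1\wedge U(\delta_\sigma+\Xi_1)\}^2+4\Big(\sum_{k\ge m_0}y_ka_k\Big)^2 .
\]
By conditioning, (\ref{Om}) and (\ref{ym}), the first summand has expectation at most
\[
16\,\E_\sQ y_\sigma^2\le\frac Cn\,\E_\pi\Big[\zeta\sum_{m\ge m_0}2^my_m^2\Big]\le\frac{C\sqrt\eta}n .
\]
By Cauchy--Schwarz and (\ref{ym}), the second is at most $C\eta^{1/4}\sum_{k\ge m_0}2^{-k/2}y_ka_k^2$. Its expectation is at most $C\sqrt\eta/n$ by (\ref{drift}) and (\ref{ym}). As $\lambda_{i(t)-1}=2\sqrt n\,2^{-i(t)}$, the fourth term contributes at most $C\sqrt{\eta/n}$.

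Since $\sqrt\eta\le K$, this proves (\ref{goal}) and Proposition \ref{key}. \qed

\section{Some useful tools}\label{sec5}

\begin{lemma}\label{lphi}
For fixed $r$, the map $f\mapsto\phi_f(r)$ is a seminorm, bounded by $|f|_2$ and, for Lipschitz $f$, by $r|f'|_2$. For fixed $f\in L^2(\mu)$, the function $\phi_f$ is continuous and nondecreasing, and $\phi_f(r)/r$ is nonincreasing. If $f_s,f_t\in L^2(\mu)$ are nondecreasing, then
\[
|f_s-f_t|_2\le d(s,t),\qquad\phi_{f_t}(\delta(s,t))\le\sqrt2\,d(s,t).
\]
\end{lemma}

\begin{proof}
Let $\hat f_k$ be the coefficients of $f$ in the orthonormal Hermite basis. Then
\begin{equation}\label{herm}
\phi_f(r)^2=\sum_{k\ge1}\{1-(1-r^2)^k\}\hat f_k^2\quad(r\le1),\qquad|f'|_2^2=\sum_{k\ge1}k\hat f_k^2 .
\end{equation}
The first assertions follow, since $x\mapsto1-(1-x)^k$ is concave on $[0,1]$ and at most $\min(1,kx)$.

The comonotone coupling minimizes the $L^2$ distance between two given laws, so $|f_s-f_t|_2\le d(s,t)$. Hence $f_t(Z(s))-f_t(Z(t))$ has $L^2$ norm at most $2d(s,t)$. This norm equals $\sqrt2\,\phi_{f_t}(\delta(s,t))$ if $\rho(s,t)\ge0$. If $\rho(s,t)<0$, it is at least $\sqrt2\,\phi_{f_t}(1)$, because the two terms have nonpositive covariance.
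\end{proof}

\begin{lemma}\label{lmax}
For $U\ge1$ and $r>0$, put
\begin{align*}
\Lambda g(y)&=1_{(|y|\le2U)}\sup_{0<h\le8/U}\frac1{2h}\int_{y-h}^{y+h}|g(x)|\,dx,\\
\cM[f,r](y)&=1_{(|y|\le2U)}\sup_{0<h\le4/U}\frac{f(y+h)-f(y-h)}{r+h}.
\end{align*}
Then $|\Lambda g|_2\le C|g|_2$. If $f\in L^2(\mu)$ is nondecreasing, then $|\cM[f,r]|_2\le C\phi_f(r)/r$.
\end{lemma}

\begin{proof}
Cover $[-2U,2U]$ by consecutive intervals of length $1/U$. Their $8/U$-neighborhoods have bounded overlap, and the normal density varies by a bounded factor on each. The Hardy--Littlewood maximal inequality on each neighborhood gives the first bound.

Write $f=p+g$, where $p$ is the projection of $f$ on the polynomials of degree at most $r^{-2}$. By (\ref{herm}), $r|p'|_2+|g|_2\le C\phi_f(r)$. By monotonicity, for $|y|\le2U$ and $h\le4/U$,
\[
f(y+h)-f(y-h)\le\frac1h\int_h^{2h}\{f(y+x)-f(y-x)\}\,dx\le4h\,\Lambda p'(y)+4\Lambda g(y).
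\]
So $\cM[f,r]\le4\Lambda p'+4\Lambda g/r$, and the second bound follows.
\end{proof}

The last lemma turns the tail condition on $\|Y\|$ into geometric information on the index set. Part (a) is close in spirit to Mourtada's metric description of the Wills functional \cite{mo}.

\begin{lemma}\label{lhalf}
Let $S$ be a finite set on which $\rho\ge3/4$. Suppose that $u>0$, $1\le\nu\le u^2/32$ and $\PP(\max_SZ>u)\le e^\nu\bPhi(u)$. Then
\begin{itemize}
\item[(a)] $\gamma_2(S,1\wedge u\delta)\le C\nu$;
\item[(b)] for $1\le v\le u$ and independent copies $Z_1,\dots,Z_k$ of $Z$,
\[
\PP\big(\max_{t\in S}\min_{j\le k}Z_j(t)>v\big)\le(C\bPhi(v))^k\,e^{C\nu\sqrt k}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the inequality $\bPhi(y)\le e^{-(y^2-x^2)/2}\,\bPhi(x)$ for $0\le x\le y$.

\medskip\noindent\textbf{A covering.} By considering $Z(s)+Z(t)$, we get
\[
\PP(Z(s)>u,Z(t)>u)\le\bPhi(u)e^{-u^2\delta(s,t)^2/4}.
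\]
Put $a=4\sqrt\nu/u$, so that $a^2\le1/2$. If $S$ contained $N=\lceil3e^\nu\rceil$ points at mutual $\delta$-distances at least $a$, Bonferroni's inequality would give
\[
\PP(\max_SZ>u)\ge N\bPhi(u)\Big(1-\frac{N-1}2e^{-4\nu}\Big)>e^\nu\bPhi(u).
\]
Hence $S$ is covered by at most $3e^\nu$ balls of radius $a$.

\medskip\noindent\textbf{The supremum on a ball.} Let $S'$ be one of these balls, with center $o$. Write
\begin{equation}\label{reg}
Z(t)=\rho(t,o)Z(o)+Z'(t),
\end{equation}
where $Z'$ is independent of $Z(o)$ and has variances at most $2a^2$. Let $b\ge0$ be the smaller of $u$ and a median of $\max_{S'}Z'$. Put $x=(u-b)/(1-a^2)$. If $Z(o)>x$ and $\max_{S'}Z'\ge b$, then $\max_SZ>u$. So $\bPhi(x)\le2e^\nu\bPhi(u)$, which implies $x\ge u-4\nu/u$. It follows that
\[
b\le a^2u+4\nu/u=20\nu/u<u .
\]
Thus $b$ is the median itself. Gaussian concentration gives
\begin{equation}\label{width}
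\E\max_{S'}Z\le b+Ca+a^2\le C\nu/u .
\end{equation}

By the majorizing measure theorem, $\gamma_2(S',u\delta)\le C\nu$. Use the trivial partition of $S$ up to the first level $m$ with $2^{2^m}\ge3e^\nu$. These levels contribute at most $C\sqrt\nu$ for the distance $1\wedge u\delta$. Afterwards use the partitions of the balls, made disjoint and delayed by one level. This proves (a).

\medskip\noindent\textbf{Several observations.} Put $a'=\sqrt\nu\,k^{-1/4}/u$. By (\ref{width}) and Sudakov's minoration, $S$ is covered by $\exp(C\nu\sqrt k)$ sets $S''$, each a ball of radius $a'$ within some $S'$. Use (\ref{reg}) with the center $o$ of $S''$. Now $Z'$ has variances at most $2a'^2$, and $\E\max_{S''}Z'\le C\nu/u$ by Jensen's inequality.

Let $\mathcal J=\{j\le k:Z_j(o)<v\}$. If some $t\in S''$ has $Z_j(t)>v$ for all $j\le k$, then
\[
\sum_{j\le k}(v-Z_j(o)^+)^+\le\max_{t\in S''}\sum_{j\in\mathcal J}Z_j'(t).
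\]
Given the $Z_j(o)$, the right side is distributed as $\sqrt{|\mathcal J|}\max_{S''}Z'$. By Gaussian concentration, its Laplace transform at $2v$ is at most
\[
\exp(Cv\sqrt k\,\nu/u+4v^2ka'^2)\le\exp(C\nu\sqrt k).
\]
Also, for a standard normal variable $\xi$ and $v\ge1$,
\[
\E e^{-2v(v-\xi^+)^+}\le\bPhi(v)+e^{-2v^2}+\frac{e^{-v^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-vx}dx\le C\bPhi(v).
\]
The exponential Markov inequality and a union bound over the sets $S''$ give (b).
\end{proof}

\section{Conclusion}

For a process with a Gaussian copula satisfying (H), the uniform central limit theorem is decided by the covariance and the tail of the supremum. Under the hypotheses of Section \ref{sec3}, the same holds for L-statistics with Lipschitz scores and for the residual process. In this class, the covariance calculations of \cite{lo} therefore lead to necessary and sufficient conditions. The proof uses the Gaussian copula in the comparison with a branching process and in the tail estimates. It remains open which other copulas make (P) and (E) sufficient for all marginal laws.

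\end{document}
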